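# Estimating the edge probabilities smooths the spectral goodness-of-fit test for stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Wu and Hu compares the trace of the cube of a standardized adjacency matrix with $N(0,1)$. Its practical appeal is that it seems to need no bootstrap. We ask how accurately its null distribution can be approximated, and how much is lost by estimating the edge probabilities. Estimation turns out to be a gain. With known probabilities the statistic can be lattice valued, and then no continuous approximation has error $o(n^{-3/2})$. With estimated probabilities and $K$ communities, we prove an Edgeworth expansion with error $O(n^{-2})$ for $K=1$, $O(n^{-3})$ for $K=2$, and $O(n^{-3-K(K-1)/4+\varepsilon})$ for $K\ge3$. A lower bound of order $n^{-3/2-K(K+1)/4}$ shows that these exponents are optimal for $K\le3$ and that their growth $K^2/4$ is correct. For $K\ge2$, a closed-form critical value reduces the size error of the test from order $n^{-1}$ to $O(n^{-3})$.

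## 1. Introduction

The stochastic block model (SBM) [8] is the standard model for a network with communities. Its $n$ nodes carry labels $g_i\in\{1,\dots,K\}$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent with
$$P(A_{ij}=1)=B_{g_ig_j},$$
where $B$ is a symmetric $K\times K$ matrix.

Several tests are available for the hypothesis $K=K_0$. Bickel and Sarkar [4] and Lei [13] used extreme eigenvalues, with a bootstrap correction for the slow convergence to the Tracy–Widom law. Dong et al. [6] for $K_0=1$, and Wu and Hu [17] for general $K_0$, used the trace of the cube of the standardized adjacency matrix. They observed that the normal limit is already adequate in small networks. Hu, Chen and Zhu [9] gave a detailed proof of this limit with estimated parameters, and Jin et al. [11] treated related cycle counts in wider models. Conditional Monte Carlo tests [12] avoid limit theory at the price of simulation.

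The case for the cubic statistic thus rests on its speed of convergence, but we know of no published rate for it. For linear spectral statistics of Wigner matrices, Bao and He [1] proved a Kolmogorov rate of $n^{-1/2+\varepsilon}$ or $n^{-1+\varepsilon}$ and showed that it cannot be improved in general. The Edgeworth expansions of Zhang and Xia [19] concern nondegenerate network moments and reach an accuracy of about $n^{-1}$. Sah, Sawhney and Zhu [16] proved a joint local limit theorem for centered subgraph counts in $G(n,p)$, with error $n^{-1/2+\varepsilon}$ on the scale of the density.

In this paper we show that the plug-in statistic can be approximated far more accurately than these rates suggest, and more accurately than the statistic that uses the true $B$. The effect comes from the estimation of $B$, which the existing analyses treat as an error term.

Section 2 states the results and the calibrated test. Section 3 evaluates the formulas in an example from [17]. The proofs are in Section 4, and Section 5 concludes.

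## 2. Main results

### 2.1. The linear spectral statistic

Let $n_a$ be the size of community $a$. The *type* of a pair $e=\{i,j\}$ is $\{g_i,g_j\}$. There are $\nu=K(K+1)/2$ types. Let $N_{ab}$ be the number of pairs of type $\{a,b\}$, and $\hat B_{ab}$ the fraction of them that are edges. Put $\hat\sigma_{ab}=(\hat B_{ab}(1-\hat B_{ab}))^{1/2}$. A subscript $e$ on such a quantity refers to the type of $e$. Define
$$X_e=\frac{A_e-\hat B_e}{\hat\sigma_e},\qquad X_F=\prod_{e\in F}X_e,\qquad S=\sum_\Delta X_\Delta ,$$
where $\Delta$ runs over the $M=\binom n3$ triangles of the complete graph. Quotients with denominator $\hat\sigma_e=0$ are set to $0$.

The statistic of [17] is $6^{-1/2}$ times the trace of the cube of the matrix $(X_{ij}/\sqrt n)$ with zero diagonal. Hence it equals
$$\hat T=\kappa_nU,\qquad\text{where}\quad U=\frac S{\sqrt M},\quad \kappa_n=\frac{\sqrt{(n-1)(n-2)}}n .$$
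We write $T$ for the same statistic with $B$ in place of $\hat B$. We work with the true labels, and pass to estimated labels in Remark 3.

**Assumption 1.** $K$ is fixed, and $n_a\ge c_0n$ for all $a$ and a constant $c_0>0$.

**Assumption 2.** $c_0\le B_{ab}\le1-c_0$ for all $a,b$.

Write $P_*$ and $E_*$ for probability and expectation given $\hat B$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define the Hermite polynomials by $e^{zx-z^2/2}=\sum_rH_r(x)z^r/r!$, and set
$$\hat h_r=E_*H_r(U),\qquad \hat G_R(x)=\Phi(x)-\phi(x)\sum_{r=1}^R\frac{\hat h_r}{r!}H_{r-1}(x).$$
The coefficient $\hat h_r$ is a function of $\hat B$ and the community sizes. It is $O(n^{-r/2})$ with overwhelming probability, and it can be computed exactly from (2) and (3) below.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let*
$$\beta_K=\frac32+\frac{K(K-1)}4+\frac{\min(K,3)}2 ,$$
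*and fix $R\ge2\beta_K-1$ and $\varepsilon>0$. Then*
$$E\sup_x\big|P_*(U\le x)-\hat G_R(x)\big|\le Cn^{-\beta_K+\varepsilon},$$
*where $C$ depends only on $K,c_0,R,\varepsilon$. For $K\le2$ one may take $\varepsilon=0$. In particular, the same bound holds for $\sup_x|P(U\le x)-E\hat G_R(x)|$.*

Thus $\beta_1=2$, $\beta_2=3$, $\beta_3=9/2$ and $\beta_4=6$. The next theorem gives the limits of smooth approximation.

**Theorem 2.** *Suppose that Assumption 1 holds and that every entry of $B$ equals $p$ or $1-p$, for a fixed rational $p\in(0,1)$. Then the following hold for large $n$ and some $c>0$.*

*(a) For every continuous function $G$,*
$$\sup_x|P(T\le x)-G(x)|\ge cn^{-3/2}.$$

*(b) If $G_n$ are smooth functions with $\sup_n\|G_n^{(j)}\|_\infty<\infty$ for every $j\ge1$, then*
$$\sup_x|P(U\le x)-G_n(x)|\ge cn^{-(3+\nu)/2}.$$

**Remark 1.** Part (b) applies to $G_n=E\hat G_R$ for every $R$. Since $\beta_K=(3+\nu)/2$ for $K\le3$, Theorem 1 is optimal for $K=1,2$, and optimal up to $\varepsilon$ for $K=3$. For $K\ge4$ the two exponents differ by $(K-3)/2$, and both are asymptotic to $K^2/4$. For $K=2$ and $p=0.7$, the setting of Figure 1 in [17], estimating $B$ improves the attainable error from $n^{-3/2}$ to $n^{-3}$.

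**Remark 2.** A lattice makes the characteristic function return to modulus one. For the plug-in statistic, such a return requires each of the $\nu$ estimates $\hat B_{ab}$ to fall within about $n^{-3/2}$ of a resonant value. The estimates fluctuate on the larger scale $n^{-1}$, so each of them costs a factor $n^{-1/2}$. Smoothing of lattice statistics by other mechanisms is known: it can come from incommensurable lattices [5] or from edge noise in graphon models [19].

### 2.2. Hypothesis testing algorithm

Put $\rho_a=n_a/n$ and $\gamma_{ab}=(1-2B_{ab})/\sqrt{B_{ab}(1-B_{ab})}$, and define
$$\Gamma=\sum_{a,b,d}\rho_a\rho_b\rho_d\,\gamma_{ab}\gamma_{bd}\gamma_{da},\qquad \Lambda=\sum_{a,b}\big(1+\mathbf 1\{a=b\}\big)\rho_b\,\gamma_{ab}^2 .$$
Let $\hat\gamma,\hat\Gamma,\hat\Lambda$ be the plug-in versions. For a fixed level $\alpha\in(0,1)$, let $z=\Phi^{-1}(1-\alpha/2)$ and
$$\hat c_\alpha=z\Big(1+\frac{3(z^2-3-\hat\Lambda)}{2n^2}\Big).$$

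**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Uniformly in $x$,*
$$P(U\le x)=\Phi(x)-\frac{\Gamma\,(x^2-1)\phi(x)}{\sqrt6\,n^{3/2}}+O(n^{-2}).$$
*The test of [17] has size $P(|\hat T|\ge z)=\alpha-3z\phi(z)/n+O(n^{-2})$.*

*(b) If $K\ge2$, then uniformly in $x\ge0$,*
$$P(|U|>x)=2(1-\Phi(x))+\frac{3x\phi(x)}{n^2}(x^2-3-\Lambda)+O(n^{-3}),\tag{1}$$
*and $P(|U|>\hat c_\alpha)=\alpha+O(n^{-3})$. For $K=1$ both statements hold with $O(n^{-2})$.*

*(c) Let $R$ be as in Theorem 1, and let $\tilde c_\alpha$ be the smallest positive root of $\hat G_R(x)-\hat G_R(-x)=1-\alpha$. Then $P(|U|>\tilde c_\alpha)=\alpha+O(n^{-\beta_K+\varepsilon})$.*

Part (b) gives the following test, whose extra cost is $O(K_0^2)$ operations.

**Algorithm 1 (calibrated test of $K=K_0$).**

1. Estimate the labels with $K_0$ communities.
2. Compute $\hat B$, $\hat T$ and $\hat\Lambda$ from these labels.
3. Reject if $|\hat T|>\kappa_n\hat c_\alpha$.

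**Remark 3.** Suppose that the estimated partition differs from the true one with probability $\delta_n$. Then every unconditional probability above changes by at most $\delta_n$.

If any two rows of $B$ differ by at least $c_0$ in some coordinate, then $\delta_n\le Ce^{-cn}$ is attainable. Following [18], put
$$d(i,j)=\max_{k\ne i,j}\Big|\frac1n\sum_l(A_{il}-A_{jl})A_{kl}\Big| .$$
The average inside has mean $\sum_a\rho_a(B_{g_ia}-B_{g_ja})B_{g_ka}+O(1/n)$. The leading term vanishes if $g_i=g_j$. Otherwise its values for $g_k=g_i$ and $g_k=g_j$ differ by at least $c_0^3$. By Hoeffding's inequality, single-linkage clustering with $d$ recovers the partition with probability $1-Ce^{-cn}$. With these labels, Theorem 3 holds as stated for the fully data-driven test.

## 3. Numerical illustration

Take two equal communities with $B_{11}=B_{22}=0.7$ and $B_{12}=0.3$, as in [17]. Then $\Lambda=16/7$. The table evaluates (1) and $\kappa_n\hat c_\alpha$ at $\alpha=0.05$ and $\hat\Lambda=\Lambda$. Its entries are values of the formulas without their remainders, not simulation results.

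| $n$ | Size using $\lvert\hat T\rvert>1.96$ | Size using $\lvert U\rvert>1.96$ | Critical value for $\lvert\hat T\rvert$ |
|---|---|---|---|
| 50 | 0.0432 | 0.0498 | 1.899 |
| 100 | 0.0466 | 0.0500 | 1.930 |
| 200 | 0.0483 | 0.0500 | 1.945 |

According to the expansion, the original test is conservative, and almost all of its error is due to the factor $\kappa_n$.

## 4. Technical proofs

Throughout, $n$ is large, and the constants $c,C>0$ depend only on the fixed parameters. We write $\|x\|$ for the distance from $x$ to the nearest integer. The event
$$\mathcal G=\{\max_{a,b}|\hat B_{ab}-B_{ab}|\le c_0/4\}$$
fails with probability at most $Ce^{-cn^2}$. Off $\mathcal G$, all quantities in the theorems are bounded by a power of $n$. We therefore work on $\mathcal G$ and restrict expectations to it. The $\hat B_{ab}$, $a\le b$, are independent, and $\mathcal G$ is a product event.

### 4.1. Conditional moments

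Given $\hat B$, the edges of each type form a uniformly random subset of prescribed size, independently over the types. Also, $X_e^2=1+\hat\gamma_eX_e$, and the $X_e$ of each type sum to zero.

**Lemma 1.** *For a set $F$ of $k\le n$ pairs, $|E_*X_F|\le(Ck/n^2)^{\lceil k/2\rceil}$. Moreover $E_*X_e=0$. For $e\ne f$, $E_*X_eX_f$ equals $-1/(N_e-1)$ if the types agree and $0$ otherwise.*

*Proof.* Fix a type with $N$ pairs, and let $\mu_j$ be the conditional mean of a product of $j$ distinct variables of that type. Multiplying such a product by $\sum_eX_e=0$ gives
$$\mu_0=1,\qquad\mu_1=0,\qquad(N-j)\mu_{j+1}=-j(\mu_{j-1}+\hat\gamma\mu_j).\tag{2}$$
Induction gives $|\mu_j|\le(Ck/n^2)^{\lceil j/2\rceil}$ for $j\le k$. Now multiply over the types. ∎

**Lemma 2.** *For $1\le r\le n/3$ we have $|\hat h_r|/r!\le(Cr)^{5r}n^{-r/2}$. Moreover,*
$$\hat h_1=O(n^{-5/2}),\qquad \hat h_2=-\frac{3\hat\Lambda}{n^2}+O(n^{-3}),$$
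$$\hat h_3=\frac{\sqrt6\,\hat\Gamma}{n^{3/2}}+O(n^{-5/2}),\qquad \hat h_4=\frac{36}{n^2}+O(n^{-3}).$$

*Proof.* Comparing coefficients in $e^{zU-z^2/2}=\prod_\Delta\exp\big(zX_\Delta/\sqrt M-z^2/(2M)\big)$ gives
$$\frac{\hat h_r}{r!}=M^{-r/2}\sum_{\mathbf k}E_*Y_{\mathbf k},\qquad Y_{\mathbf k}=\prod_\Delta\frac{H_{k_\Delta}(X_\Delta)}{k_\Delta!}.\tag{3}$$
The sum is over multisets $\mathbf k=(k_\Delta)$ of $r$ triangles. By Cauchy's estimate, $|H_k(x)|/k!\le e^{|x|+1/2}$, so $|Y_{\mathbf k}|\le C^r$.

Let $v$ be the number of vertices of $\mathbf k$, and $\ell$ the number of pairs covered exactly once. Let $q$ be the number of *isolated doubles*, that is, triangles of multiplicity two sharing no pair with another triangle of $\mathbf k$.

Write $Y_{\mathbf k}=\sum_Fc_FX_F$, where $F$ runs over sets of covered pairs. The $X_F$ are orthonormal under the product Bernoulli measure with parameters $\hat B$, so $c_F$ is the mean of $Y_{\mathbf k}X_F$ under that measure. Hence $|c_F|\le C^r$. Furthermore, $c_F=0$ unless $F$ contains every singly covered pair and meets every isolated double. Lemma 1 gives
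$$|E_*Y_{\mathbf k}|\le(Cr)^{3r/2}n^{-\ell-q}.\tag{4}$$
For bounded $r$ it also gives $E_*Y_{\mathbf k}=c_\emptyset+O(n^{-2})$.

Up to relabeling of vertices there are at most $(3r)^{3r}$ shapes of $\mathbf k$, and each shape has at most $n^v$ realizations. A shape therefore contributes at most $(Cr)^{3r/2}n^{-r/2-\omega}$ to (3), where
$$\omega=r+\ell+q-v\in\mathbb Z .$$
The first assertion follows once we show that $\omega\ge0$.

Split $\mathbf k$ into classes of triangles connected through shared pairs. The quantities $r,\ell,q$ are additive over classes and $v$ is subadditive, so it suffices to treat one class. Suppose that it covers $m$ distinct pairs. Add its triangles in a connected order. Each new vertex brings two new pairs, so $m\ge2v-3$. Counting incidences gives $3r\ge2m-\ell$. Hence
$$\omega\ge\frac r4+\frac{3\ell}4+q-\frac32 .\tag{5}$$
For $r\ge3$ the right side exceeds $-1$, so $\omega\ge0$. A single triangle has $\omega=1$, an isolated double has $\omega=0$, and two distinct adjacent triangles have $\omega=2$. This proves the first assertion.

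The bound on $\hat h_1$ follows directly from Lemma 1. For $r=2,3,4$, the shapes with $\omega\ge1$ are absorbed by the stated remainders. It remains to evaluate the shapes with $\omega=0$. We use the identity $X_\Delta^2-1=\sum_{\emptyset\ne F\subseteq\Delta}\prod_{e\in F}\hat\gamma_eX_e$.

*The case $r=2$.* Only doubles occur, and
$$E_*(X_\Delta^2-1)=\sum_{\{e,f\}\subset\Delta}\hat\gamma_e\hat\gamma_fE_*X_eX_f+O(n^{-4}).$$
Two adjacent pairs have the same type exactly when their outer endpoints lie in the same community. There are $n_an_b^2/2+O(n^2)$ such paths with center in community $a$ and ends in community $b$. Also $N_{ab}=n_an_b/(1+\mathbf 1\{a=b\})+O(n)$. The sum over $\Delta$ is thus $-n\hat\Lambda/2+O(1)$, and division by $M$ gives $\hat h_2$.

*The case $r=3$.* A shape with $\omega=0$ is a single class, and (5) forces $\ell\le1$. The only such class is a triangle of multiplicity three. For it, $E_*H_3(X_\Delta)=\prod_{e\in\Delta}\hat\gamma_e+O(n^{-2})$, which gives $\hat h_3$.

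*The case $r=4$.* Either $\mathbf k$ consists of two vertex-disjoint doubles, or it is one class with $\ell=0$ and $v=4$. In the latter case it is a tetrahedron or two doubles sharing a pair. The three contributions to $\sum E_*Y_{\mathbf k}$, each up to $O(n^3)$, are as follows.

- Each tetrahedron has mean $1+O(n^{-2})$. The total is $n^4/24$.
- Two doubles sharing $e$ have mean $\hat\gamma_e^2/4+O(n^{-2})$. The total is $\frac{n^2}8\sum_e\hat\gamma_e^2$.
- Two disjoint doubles have mean $\frac14\sum_{e\in\Delta,f\in\Delta'}\hat\gamma_e\hat\gamma_fE_*X_eX_f+O(n^{-4})$. By Lemma 1, the total is $-\frac{n^2}8\sum_e\hat\gamma_e^2$.

The last two cancel, so $\hat h_4=n^4/M^2+O(n^{-3})$. ∎

Let $\varphi(t)=E_*e^{\mathrm itU}$. The Fourier–Stieltjes transform of $\hat G_R$ is
$$\varphi_R(t)=e^{-t^2/2}\sum_{r=0}^R\frac{\hat h_r(\mathrm it)^r}{r!}.$$

**Lemma 3.** *For $0\le t\le\log n$,*
$$|\varphi(t)-\varphi_R(t)|\le Cn^{-(R+1)/2}t^{R+1}e^{-t^2/2}+te^{-\log^3n}.$$

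*Proof.* Put $L=2\lceil\log^3n\rceil$ and $b_r=|\hat h_r|/r!$. Expand $e^{\mathrm itU}$ to degree $L-1$, with remainder at most $(tU)^L/L!$. Use the identity
$$\frac{U^j}{j!}=\sum_{r+2k=j}\frac{H_r(U)}{r!\,k!\,2^k}.$$
This gives
$$|\varphi(t)-\varphi_{L-1}(t)|\le2\sum_{r\le L,\ r+2k\ge L}b_rt^r\frac{(t^2/2)^k}{k!}\le2^{1-L}e^{2t^2}\sum_{r\le L}b_r(2t)^r .$$
Since $(CL)^5\log n/\sqrt n\to0$, Lemma 2 bounds the last sum by $2$. The right side is therefore at most $e^{-\log^3n}$. For $t\le1$, the middle expression is at most $t$ times its value at $1$. Lemma 2 also gives $\sum_{R<r<L}b_rt^r\le Cn^{-(R+1)/2}t^{R+1}$, which completes the proof. ∎

### 4.2. High frequencies

The next proof uses Cauchy–Schwarz decoupling, as applied to subgraph counts in [3, 15]. We need a form that is valid at every frequency and retains the dependence on $\hat B$. For communities $a,b,d$, not necessarily distinct, put
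$$\theta_{abd}(s)=\frac s{\pi\hat\sigma_{ab}\hat\sigma_{bd}\hat\sigma_{da}} .$$

**Lemma 4.** *There is a function $\eta_n\ge0$ of $\hat B$, with $E\eta_n\le Ce^{-cn}$, such that for all real $s$,*
$$|E_*e^{\mathrm isS}|\le\eta_n+\exp\Big(-cn^3\sum_{a,b,d}\big\{\|\theta_{abd}\|^2+\|\theta_{abd}\hat B_{ab}\|^2+\|\theta_{abd}(1-\hat B_{ab})\|^2\big\}\Big).$$

*Proof.* It suffices to treat one triple $(a,b,d)$ and then take a geometric mean. Write $\theta=\theta_{abd}$ and $D=\|\theta\hat B_{ab}\|^2+\|\theta(1-\hat B_{ab})\|^2$. Note that $\|\theta\|^2\le2D$.

*Step 1: switching.* Let $m=\lfloor c_0n/4\rfloor$. Choose disjoint sets $I,J,J'$ of sizes $2m,m,m$ in communities $d,a,b$ respectively. Split $I$ into couples $(i_u,i_u')$, $u\le m$. Let $\mathcal F$ be generated by the entries of $A$ outside $I\times(J\cup J')$, together with the sums $A_{i_uj}+A_{i_u'j}$ for $j\in J\cup J'$. Then $\hat B$ is $\mathcal F$-measurable.

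Let $J_u\subseteq J$ and $J_u'\subseteq J'$ be the sets on which the sum equals one. Given $\mathcal F$, the variables $x_{uj}=A_{i_uj}$, $j\in J_u\cup J'_u$, are independent Bernoulli$(1/2)$.

A triangle that uses a pair from both $I\times J$ and $I\times J'$ has one vertex in each of the three sets. Adding the terms with vertices $i_u$ and $i_u'$ gives
$$sS=f+f'+2\pi\sum_u\sum_{j\in J_u,\,l\in J'_u}z_{jl}x_{uj}x_{ul},\qquad z_{jl}=\theta(A_{jl}-\hat B_{ab}).$$
Here, given $\mathcal F$, the function $f$ depends only on the variables indexed by $J$, and $f'$ only on those indexed by $J'$. Two applications of the Cauchy–Schwarz inequality yield
$$|E(e^{\mathrm isS}\mid\mathcal F)|^4\le\prod_u\Psi_u,\qquad\Psi_u=E_\xi\prod_{j\in J_u}\cos^2(\pi y_j),\qquad y_j=\sum_{l\in J'_u}z_{jl}\xi_l .$$
The $\xi_l$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

*Step 2: one factor.* Put $D_j=\sum_{l\in J_u'}\|z_{jl}\|^2$. We claim that
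$$\Psi_u\le1-c\min\Big(1,\sum_{j\in J_u}D_j\Big).\tag{6}$$
We may replace each $z_{jl}$ by its representative modulo one in $[-\frac12,\frac12]$. We have
$$E_\xi\sin^2(\pi y_j)=\tfrac12\Big(1-\prod_l\cos^2(\pi z_{jl})\Big)\ge\tfrac12(1-e^{-4D_j}).$$
If some $D_j\ge1$, that factor alone proves (6). Otherwise, choose a subset of $J_u$ on which the sum $D'$ of the $D_j$ lies between $\min(1,\sum_jD_j)$ and $2$. Let $Y$ be the sum of $\sin^2(\pi y_j)$ over this subset.

Then $E_\xi Y\ge cD'$. Since $E_\xi y_j^4\le CD_j^2$, Minkowski's inequality gives $E_\xi Y^2\le CD'^2$. By the Paley–Zygmund inequality, $Y\ge cD'$ with probability at least $c$. Thus $\Psi_u\le E_\xi e^{-Y}\le1-cD'$, proving (6).

*Step 3: conclusion.* Let $\mathcal E\in\mathcal F$ be the event that every $J_u\times J_u'$ contains at least $cn^2$ edges and at least $cn^2$ non-edges. The sets $J_u,J_u'$ are independent of the entries in $J\times J'$, so Hoeffding's inequality gives $P(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$ we have $\sum_jD_j\ge cn^2D$ for every $u$. Hence
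$$|E(e^{\mathrm isS}\mid\mathcal F)|\le e^{-cn^3D}+e^{-cn}\quad\text{on }\mathcal E .$$
Take $\eta_n=P_*(\mathcal E^c)+e^{-cn}$. ∎

For a fixed $c_1>0$, define
$$w(x)=\exp(-c_1n^3\|x\|^2),\qquad\psi(\lambda)=\frac1{\lambda\sqrt n}+\frac1n+\frac\lambda{n^2}.$$

**Lemma 5.** *Let $\hat p$ be one of the $\hat B_{ab}$.*

*(a) Suppose that $c\le|f'|\le C$ on the interval allowed by $\mathcal G$. If $c\le\lambda\le Cn^{3/2}$, then $Ew(\lambda f(\hat p))\le C\psi(\lambda)$.*

*(b) If $cn^{3/2}\le\lambda\le n^C$, then $Ew(\lambda/\hat p)\le C_\varepsilon n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* Write $\hat p=m/N$. The binomial probabilities of $m$ are unimodal and at most $C/n$.

(a) Group the values of $m$ into cells according to the integer nearest to $\lambda f(m/N)$. Consecutive values of $\lambda f(m/N)$ differ by an amount of order $\lambda/n^2$. So the sum of $w$ over a cell is at most $C(1+\sqrt n/\lambda)$, and each cell other than the two end cells has at least $cn^2/\lambda$ elements.

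Apart from $O(1)$ cells near the mode, the largest probability in a cell is at most the average probability in the next cell towards the mode. The largest probabilities therefore sum to at most $C(1/n+\lambda/n^2)$. Multiplying the two bounds proves (a).

(b) We have $w(\lambda N/m)\le e^{-c_1\log^2n}$ unless $|jm-\lambda N|\le\sqrt n\log n$ for some integer $j$. In that case $m$ divides one of at most $3\sqrt n\log n$ positive integers, all bounded by a power of $n$. An integer $k$ has $O_\varepsilon(k^\varepsilon)$ divisors [7, Theorem 315]. So there are $O(n^{1/2+\varepsilon})$ such values of $m$, each of probability at most $C/n$. ∎

**Proof of Theorem 1.** Esseen's inequality [14, Chapter V] gives, for every $t_1>0$,
$$\sup_x|P_*(U\le x)-\hat G_R(x)|\le C\int_0^{t_1}|\varphi(t)-\varphi_R(t)|\frac{dt}t+\frac{C\|\hat G_R'\|_\infty}{t_1}.$$
Take $t_1=s_1\sqrt M$ with $s_1=n^{\beta_K-3/2}$. The last term is $O(n^{-\beta_K})$, and by Lemma 3 so is the integral over $t\le\log n$. For $t\ge\log n$, the contribution of $\varphi_R$ is smaller than every power of $n$. It remains to bound the contribution of $\varphi(t)=E_*e^{\mathrm isS}$, where $s=t/\sqrt M$.

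*Step 1: choice of factors.* Let $f_a(x)=x^{-1/2}(1-x)^{-3/2}$ if $B_{aa}\ge\frac12$, and $f_a(x)=x^{-3/2}(1-x)^{-1/2}$ otherwise. These functions have their only critical points at $\frac14$ and $\frac34$ respectively, so Lemma 5(a) applies to them.

The number $sf_a(\hat B_{aa})/\pi$ equals $\theta_{aaa}\hat B_{aa}$ or $\theta_{aaa}(1-\hat B_{aa})$. Also,
$$\theta_{aba}(1-\hat B_{ab})=\frac s{\pi\hat\sigma_{aa}\hat B_{ab}} .$$
Write $\theta=\theta_{111}(s)$. For $c_1$ small enough, Lemma 4 gives $|E_*e^{\mathrm isS}|\le\eta_n+W(s)W'(s)$, where
$$W(s)=w(\theta)\,w(\theta\hat B_{11})\prod_{a\ge2}w\Big(\frac{sf_a(\hat B_{aa})}\pi\Big),\qquad W'(s)=\prod_{a<b}w\Big(\frac s{\pi\hat\sigma_{aa}\hat B_{ab}}\Big).$$
The term $\eta_n$ contributes $O(e^{-cn}\log n)$ in expectation.

*Step 2: the range $s\le n^{3/2}$.* Let $I_k=\{s\ge0:|\theta-k|\le\frac12\}$. This interval depends only on $\hat B_{11}$. On $I_0$ we have $W\le e^{-ct^2}$, whose contribution over $t\ge\log n$ is smaller than every power of $n$.

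For $1\le k\le Cn^{3/2}$ and $s\in I_k$, we have $s\asymp k$ and
$$w(\theta)\,w(\theta\hat B_{11})\le w(\theta)^{1/2}\,w(k\hat B_{11})^{1/4}.$$
Apply Lemma 5(a) first to the off-diagonal entries of $\hat B$, and then to $\hat B_{aa}$ for $a\ge2$. Next integrate over $s$, which gives a factor $Cn^{-3/2}$. Finally apply Lemma 5(a) to $\hat B_{11}$ with $f(x)=x$. Since $c_1$ is arbitrary in Lemma 5, the same steps apply to $W^{1/4}$. We obtain
$$E\int_{I_k}WW'\,ds\le Cn^{-3/2}\psi(k)^\nu,\qquad E\int_{I_k}W^{1/4}\,ds\le Cn^{-3/2}\psi(k)^K.\tag{7}$$
The expected contribution of the present range is therefore at most
$$Cn^{-3/2}\sum_{1\le k\le Cn^{3/2}}\frac{\psi(k)^\nu}k\le Cn^{-(3+\nu)/2}\le Cn^{-\beta_K}.$$
For $K\le2$ we have $s_1\le n^{3/2}$, and the proof is complete.

*Step 3: the range $n^{3/2}\le s\le s_1$, for $K\ge3$.* Condition on the diagonal of $\hat B$. By Lemma 5(b), the conditional mean of $W'(s)$ is at most $Cn^{-K(K-1)/4+\varepsilon/2}$, uniformly in $s$.

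For $W$ we use a multiplicative inequality in the spirit of Bentkus and Götze [2]. Each factor of $W$ has the form $w(\lambda s)$, so
$$W(s)W(s')\le W(s-s')^{1/2}.$$
On an interval of length $n^{3/2}$, let $s'$ maximize $W$. Then $W(s)\le W(s-s')^{1/4}$ throughout that interval. Covering the range by such intervals gives
$$\int_{n^{3/2}}^{s_1}W\,\frac{ds}s\le\frac{C\log n}{n^{3/2}}\int_0^{n^{3/2}}W^{1/4}\,ds .$$
By (7), the last integral has mean at most
$$Cn^{-3/2}\Big(1+\sum_{1\le k\le Cn^{3/2}}\psi(k)^K\Big)\le Cn^{-3/2},$$
because $K\ge3$. This range therefore contributes at most $Cn^{-3-K(K-1)/4+\varepsilon}=Cn^{-\beta_K+\varepsilon}$. ∎

### 4.3. The lower bounds

We need a block version of Janson's central limit theorem for centered subgraph counts [10].

**Lemma 6.** *Let $Z=n^{-3/2}\sum_Fc_FX_F$, where $F$ runs over triangles and two-edge paths, and the $c_F$ are uniformly bounded functions of $\hat B$. Put $V=n^{-3}\sum_Fc_F^2$. Then $E_*e^{\mathrm iZ}=e^{-V/2}+o(1)$, uniformly on $\mathcal G$.*

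*Proof.* Fix $r$ and expand $E_*Z^r$ over tuples $(F_1,\dots,F_r)$. Let $v$ be the number of vertices of a tuple, $v_1$ the number lying in only one $F_i$, and $\ell$ the number of singly covered pairs. As in (4), a shape contributes $O(n^{v-3r/2-\ell})$. We have $2v\le3r+v_1$ and $v_1\le2\ell$, so the exponent is at most zero.

Suppose that it is zero. Then no vertex lies in more than two of the $F_i$. Moreover, the singly covered pairs are disjoint, and each of their endpoints lies in only one $F_i$. But such a pair is adjacent to another pair of the same $F_i$, which would also be singly covered. Hence $\ell=0$, and every vertex lies in exactly two of the $F_i$. Since each $F_i$ is connected, the tuple splits into vertex-disjoint couples of identical graphs.

Each such product has mean $1+O(n^{-2})$. So the moments of $Z$ agree with those of $N(0,V)$ up to $o(1)$. The method of moments, applied along subsequences on which $V$ converges, finishes the proof. ∎

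**Proof of Theorem 2.** Let $Q$ be the denominator of $p$, and put $\sigma=\sqrt{p(1-p)}$. Then
$$S_0=\sigma^{-3}\sum_\Delta\prod_{e\in\Delta}(A_e-B_e)\in(Q\sigma)^{-3}\mathbb Z .$$

(a) The variable $T=\sqrt6\,n^{-3/2}S_0$ has $ET^2\le1$ and takes $O(n^{3/2})$ values in $[-2,2]$. By Chebyshev's inequality it has an atom of mass at least $cn^{-3/2}$. A continuous $G$ must miss its distribution function by at least half of that mass.

(b) Put $s_0=2\pi(Q\sigma)^3$, so that $e^{\mathrm is_0S_0}=1$. Let $\chi(x)=\exp(\mathrm is_0\sqrt Mx-x^2/2)$. Integration by parts gives
$$\Big|E\chi(U)-\int\chi\,G_n'\Big|\le Cn^{3/2}\sup_x|P(U\le x)-G_n(x)| .$$
Repeated integration by parts shows that $\int\chi G_n'$ is smaller than every power of $n$. It therefore suffices to prove $\operatorname{Re}E\chi(U)\ge cn^{-\nu/2}$. We use
$$E\chi(U)=E\int\phi(u)\,E_*e^{\mathrm i(s_0S+uU)}\,du .$$

Let $y=n^{3/2}(\hat B-B)/\sigma$, viewed as a vector in $\mathbb R^\nu$. It lies on a grid of mesh $\asymp n^{-1/2}$. Each grid point has probability at most $Cn^{-\nu}$, and at least $cn^{-\nu}$ if $|y|\le1$. Fix $y_0\ge1$.

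*The region $|y|\le y_0$.* Substitute
$$\frac{A_e-B_e}\sigma=\frac{\hat\sigma_e}\sigma X_e+n^{-3/2}y_e$$
into $S_0$, and note that $\hat\sigma_e/\sigma=1+O(|y|n^{-3/2})$. In the part that is linear in $X$, the coefficient of $X_e$ depends only on the type of $e$, so this part vanishes. The constant part is $o(1)$. For bounded $u$ we obtain
$$s_0S+uU=s_0S_0+Z+o(1),$$
with $Z$ as in Lemma 6 and $|c_F|\le C(|u|+|y|)$. Hence
$$E_*e^{\mathrm i(s_0S+uU)}=e^{-V/2}+o(1),\qquad V\le C(|u|+|y|)^2 .$$
The main term is positive, and it is bounded below when $|u|,|y|\le1$. Since $P(|y|\le y_0)\le Cy_0^\nu n^{-\nu/2}$, this region contributes at least $(c_2-o(1))n^{-\nu/2}$ to the real part. The constant $c_2>0$ does not depend on $y_0$.

*The region $|y|>y_0$.* We may discard $|y|>n^{3/5}$ and $|u|>n^{1/10}$ at a cost of $Ce^{-cn^{1/5}}$. For the remaining values, put $s=s_0+u/\sqrt M$. Then $\theta_{abd}(s)=2Q^3+\zeta$ with $|\zeta|\le Cn^{-9/10}$. Since $2Q^3B_{ab}$ is an integer,
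$$\|\theta_{abd}\|^2+\|\theta_{abd}\hat B_{ab}\|^2=\zeta^2+\big(2Q^3(\hat B_{ab}-B_{ab})+\zeta\hat B_{ab}\big)^2\ge cn^{-3}y_{ab}^2 .$$
Lemma 4 gives $|E_*e^{\mathrm isS}|\le e^{-c|y|^2}+\eta_n$. Summing over the grid, this region contributes at most $(Ce^{-cy_0^2}+o(1))n^{-\nu/2}$ in modulus. Choosing $y_0$ large completes the proof. ∎

### 4.4. The calibrated test

**Proof of Theorem 3.** Apply Theorem 1 with some $R\ge\max(5,2\beta_K-1)$. We have $E|\hat\Gamma-\Gamma|+E|\hat\Lambda-\Lambda|=O(1/n)$. The first statement of (a) now follows from Lemma 2.

The odd values of $r$ cancel in the two-sided tail. By Lemma 2, uniformly in $x\ge0$,
$$\begin{aligned}1-\hat G_R(x)+\hat G_R(-x)&=2(1-\Phi(x))+\phi(x)\Big(\hat h_2x+\frac{\hat h_4}{12}(x^3-3x)\Big)+O(n^{-3})\\&=2(1-\Phi(x))+\frac{3x\phi(x)}{n^2}(x^2-3-\hat\Lambda)+O(n^{-3}).\end{aligned}$$
Taking expectations gives (1) for $K\ge2$, and its version with remainder $O(n^{-2})$ for $K=1$. Substituting $x=z/\kappa_n=z(1+3/(2n))+O(n^{-2})$ gives the second statement of (a).

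Both $\hat c_\alpha$ and $\tilde c_\alpha$ are functions of $\hat B$, so they may be substituted into the conditional approximation of Theorem 1. At $x=\hat c_\alpha$, Taylor's formula shows that the last display equals $\alpha+O(n^{-3})$. At $x=\tilde c_\alpha$, its left side equals $\alpha$. This proves the rest of (b) and (c). ∎

## 5. Conclusion

Estimating the edge probabilities weakens the lattice structure of the cubic spectral statistic. For $K\le3$, each estimated parameter gains a factor $n^{-1/2}$ in the attainable accuracy, up to $n^\varepsilon$ when $K=3$. For $K\ge2$, a closed-form critical value gives a size error of $O(n^{-3})$ without resampling.

For $K\ge4$ we have not determined the exact exponent, which lies between $3+K(K-1)/4$ and $3/2+K(K+1)/4$. The loss arises because the diagonal entries of $\hat B$ enter through square roots, to which the divisor argument of Lemma 5(b) does not apply. Our results concern dense networks with fixed $K$. The sparse and degree-corrected cases remain open.
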